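# The Cost of Explaining Noise by Rare Regularities in Phase Generators with a Forced Transition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jaeger's reconstruction of a phase generator has to decide which rare words are noise and which are regularities. This paper asks whether the decision can be avoided, by a larger deterministic generator that produces the errors as rare transitions. Let an aperiodic probabilistic phase generator with at least two phases be observed through a memoryless channel with a positive, invertible matrix. Suppose that some phase has a single outgoing transition, as always happens on two symbols. Then the answer is no. Every deterministic model with $M$ states overestimates the entropy by at least $\alpha^M$, for some $\alpha>0$. Neither generic parameters nor small noise are assumed, and an example shows that the exponential form is best possible. For such sources of finite type on two symbols, context tree models converge only at a power rate. Without a forced transition, noise can turn a source of infinite Markov order into a first-order Markov chain.

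**Zusammenfassung:** Ein aperiodischer probabilistischer Phasengenerator mit mindestens zwei Phasen werde durch einen gedächtnislosen Kanal mit positiver, invertierbarer Matrix beobachtet. Hat eine Phase nur einen ausgehenden Übergang, so besitzt der beobachtete Prozess keinen endlichen deterministischen Generator. Modelle mit $M$ Zuständen überschätzen seine Entropie um mindestens $\alpha^M$ mit $\alpha>0$. Für solche binären Quellen endlichen Typs gilt bei Kontextbäumen ein Potenzgesetz. Ohne erzwungenen Übergang gibt es ein Gegenbeispiel.

## 1 Introduction

Jaeger [8] describes the symbol sequence produced by a robot through a *phase generator*. This is a finite deterministic transition graph whose states are the maximally predictive pasts. When transition probabilities are attached, a finite sum gives the entropy of the process.

Observed sequences contain errors. The reconstruction in [8, section 4.2] therefore discards words of low frequency, and Jaeger points out that finite data cannot tell which of them are noise and which are rare regularities. This suggests a question. Is there a difference between the two even in principle? Could the noisy process be exactly the output of a larger deterministic generator, in which the errors appear as improbable transitions? If it cannot, how close can a generator of given size come?

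I answer this for generators that have a *forced* phase, i.e., one with a single outgoing transition. Every phase generator on two symbols with at least two phases has one. The noise is memoryless, with a positive and invertible matrix. For an aperiodic generator with $N\ge2$ phases, one of them forced, the results are as follows.

- Any $N-1$ further symbols of the past strictly improve prediction, and $N-1$ is optimal. A single further symbol removes at most a fixed fraction of the remaining error (proposition 3.5).
- No finite deterministic generator produces the noisy process. One with $M$ states misses its entropy by at least $\alpha^M$ (proposition 4.4). On three symbols the error can indeed decay exponentially in $M$ (example 4.5).
- On two symbols, for a source of finite type, the error of the best context tree with $M$ contexts lies between two negative powers of $M$ (proposition 5.2).

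The hypothesis of a forced phase cannot be dropped, even on three symbols (example 3.7).

Section 2 reviews earlier approaches. Section 3 derives the basic inequality and applies it to prediction from bounded pasts. Section 4 treats arbitrary deterministic models, and section 5 treats context trees. Section 6 concludes.

## 2 Earlier approaches to the memory of noisy processes

The graph of a phase generator is the Fischer cover of a sofic shift [4], and its noisy output is a hidden Markov process. There are two established ways of studying the memory of such processes.

The first is algebraic. Word probabilities are written as matrix products, as in Gilbert's work [5] and in Jaeger's later observable operator models [9]. Spreij [13] gives conditions for a hidden Markov chain to be Markov, and Gurvits and Ledoux [6] treat higher orders. These criteria are exact, but they are tests to be run on given numerical parameters.

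The second is geometric, and goes back to Blackwell [2]. One studies the set of predictions that an observer can arrive at. For a binary first-order chain with positive, nonsingular transition matrix under symmetric noise, Han and Marcus [7] prove that this set is a Cantor set or an interval. For general models it is described as generically infinite [10], and Marzen and Crutchfield [11] relate its dimension to the accuracy of finite approximations. Birch [1] proves, under positivity assumptions, that prediction from bounded pasts converges at least exponentially fast. A related line of work recovers the source's context tree under small noise, assuming positive transition probabilities [3].

The algebraic approach thus covers exceptional parameters, while the geometric one gives rates. The results below do both, from a condition that can be read off the graph. I know of no earlier lower bounds of this kind. The matrix notation and the facts in proposition 3.3 are standard. The new ingredients are proposition 3.4 and identity (7).

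## 3 Phase generators under noise

### 3.1 The setting

Let $\Sigma$ be a finite alphabet with $q$ symbols. I use the characterization of phase generators in [8, proposition 4.5].

**Definition 3.1** A *probabilistic phase generator* $G$ is a finite, strongly connected graph with edge labels from $\Sigma$. Its vertices are called *phases*. The transitions leaving each phase carry positive probabilities that sum to 1. Furthermore:

1. The transitions leaving a phase have distinct labels.
2. Every phase $s$ is *fixed* by some word: the word labels a path, and all paths with that label end in $s$.
3. Different phases have different sets of words that can be read from them.

$G$ is *aperiodic* if its cycle lengths have greatest common divisor 1. A phase is *forced* if exactly one transition leaves it.

Throughout, $G$ has $N\ge2$ phases. If $q=2$, some phase is forced, since otherwise all words could be read from all phases.

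**Definition 3.2** A *channel* is an invertible stochastic matrix $K$ on $\Sigma$ whose least entry $\delta$ is positive. Let $X$ be the stationary process generated by $G$. The *observed process* $Y$ arises by replacing each symbol $x$ of $X$, independently, by $b$ with probability $K(x,b)$.

**Notation** Let $A_x(s,t)$ be the probability of the transition from $s$ to $t$ with label $x$, or 0 if there is none. Put $A=\sum_xA_x$, with stationary row vector $\pi$. Put $B_b=\sum_xK(x,b)A_x$. Then, with inequalities read entrywise,

$$\delta A\le B_b\le A,\qquad A_x=\sum_bK^{-1}(b,x)B_b. \tag{1}$$

For a word $v$, let $A_v$ and $B_v$ be the corresponding products, and let $y_v=B_v\mathbf 1$, a positive column vector. The probability of observing $v$ is $P(v)=\pi y_v$, and $P(c|v)=P(vc)/P(v)$. The norm $\|\cdot\|$ is the largest absolute entry, $\emptyset$ is the empty word, and logarithms are natural. Constants depend only on $G$ and $K$.

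An observer who knows that the source started in phase $s$, and has since seen $v$, predicts the symbol $c$ with probability

$$g_v(s,c)=y_{vc}(s)/y_v(s).$$

Let $J_v(c)$ be the smallest interval containing these numbers for all $s$. Define

$$d(v)=\max_c\,\operatorname{length}J_v(c),\qquad e(v)=\max_{c,\ |w|=N-1}|P(c|wv)-P(c|v)|.$$

Both measure how much the past before $v$ still matters.

For a nonzero row vector $\mu\ge0$, the ratio $\mu y_{vc}/\mu y_v$ is an average of the numbers $g_v(s,c)$. Hence for all words $w$,

$$P(c|wv)\in J_{wv}(c)\subseteq J_v(c). \tag{2}$$

From (1) we also get

$$P(wv)\ge\delta^{|w|}P(v),\qquad P(vw)\ge\delta^{|w|}P(v). \tag{3}$$

**Proposition 3.3** If $e(v)=0$, then $d(v)=0$. If $G$ is aperiodic, there are constants $\kappa\in(0,1)$, $m$ and $C$ such that for all $v$:

1. $y_v(s)\ge\kappa\|y_v\|$ for every phase $s$.
2. $d(wv)\le(1-\kappa^2)\,d(v)$ whenever $|w|=m$.
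3. $d(v)\le C\,e(v)$.

**Proof** Let $W_n$ be the span of the vectors $\pi A_u$ with $|u|=n$. By (1) it is also the span of the $\pi B_w$ with $|w|=n$. Since $\pi A=\pi$, the spaces $W_n$ increase. Since $W_{n+1}=\sum_xW_nA_x$, they are constant after the first repetition. Thus $W_{N-1}$ contains them all. It contains every unit vector, because every phase is fixed by a word.

Put $f=y_{vc}-P(c|v)y_v$. For $|w|=N-1$ we have $|\pi B_wf|\le e(v)P(wv)\le e(v)\|y_v\|$. Expressing the unit vectors through the $\pi B_w$ gives a constant $C_0$ with

$$|g_v(s,c)-P(c|v)|\le C_0\,e(v)\,\|y_v\|/y_v(s).$$

This proves the first assertion, and shows that item 3 follows from item 1.

In the aperiodic case, choose $m$ with $A^m>0$, and put $\kappa=\delta^m\min_{s,t}A^m(s,t)$. For $|w|=m$, the matrix $B_w$ has entries at least $\kappa$ and row sums at most 1. This gives item 1 for $|v|\ge m$. For shorter $v$, use $\delta^m\le y_v(s)\le1$.

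Finally, $g_{wv}(s,c)$ is the average of the $g_v(t,c)$ with weights $B_w(s,t)y_v(t)/y_{wv}(s)$. All these weights are at least $\kappa^2$, which gives item 2. □

### 3.2 The effect of a forced phase

Item 2 says that the past is forgotten. A forced phase prevents it from being forgotten abruptly.

The idea is this. Suppose that after each word $bv$ the prediction is independent of the initial phase. Then we may compute it from the forced phase. There the symbol $b$ carries no information, since the source had no choice. So the prediction does not depend on $b$ either.

**Proposition 3.4** Let $G$ have a forced phase. If $d(v)>0$, then $d(bv)>0$ for some symbol $b$. If $G$ is also aperiodic, there is a constant $\eta\in(0,1)$ such that for all $v$,

$$\max_b d(bv)\ge\eta\,d(v).$$

Moreover, $d(\emptyset)>0$.

**Proof** Let the only transition from $s_0$ have label $x_0$ and target $s_1$. Row $s_0$ of $B_b$ has the single nonzero entry $K(x_0,b)$, in column $s_1$. Fix $c$ and put $\gamma=g_v(s_1,c)$. Then

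$$g_{bv}(s_0,c)=\gamma\quad\text{for every } b.$$

Put $f=y_{vc}-\gamma y_v$ and $D=\max_bd(bv)$. For every $b$ and $s$,

$$|(B_bf)(s)|=|g_{bv}(s,c)-\gamma|\;y_{bv}(s)\le D\|y_v\|.$$

By (1), $\|A_xf\|\le\Lambda D\|y_v\|$ for every $x$, where $\Lambda=\max_x\sum_b|K^{-1}(b,x)|$.

Each phase $t$ is the target of a transition, say from $s$ with label $x$. By determinism, $(A_xf)(s)=A_x(s,t)f(t)$. If $p$ is the least transition probability, it follows that

$$|g_v(t,c)-\gamma|\le\frac{\Lambda D\,\|y_v\|}{p\,y_v(t)}.$$

So $D=0$ implies $d(v)=0$. In the aperiodic case we get $d(v)\le2\Lambda D/(p\kappa)$.

If $d(\emptyset)=0$, then each $B_c\mathbf 1$ is a constant vector, and by (1) so is each $A_x\mathbf 1$. Every phase then emits only $x_0$. This contradicts item 3 of definition 3.1, since $N\ge2$. □

### 3.3 Prediction from bounded pasts

Let $h_n=H(Y_0|Y_{-n},\dots,Y_{-1})$. These numbers decrease to the entropy $h$ of $Y$.

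**Proposition 3.5** Let $G$ have a forced phase, and let $K$ be any channel. Then

$$h_{n+N-1}<h_n\qquad\text{for all } n\ge0.$$

In particular, $Y$ has no finite Markov order. If $G$ is aperiodic, there is a constant $\theta>0$ with

$$h_{n+1}-h\ge\theta\,(h_n-h)\qquad\text{for all } n\ge0.$$

**Proof** In terms of relative entropy,

$$h_n-h_{n+j}=\sum_{|v|=n}\sum_{|w|=j}P(wv)\,\mathrm{KL}\big(P(\cdot|wv)\,\big\|\,P(\cdot|v)\big). \tag{4}$$

Pinsker's inequality and (3) give

$$h_n-h_{n+N-1}\ge2\delta^{N-1}\sum_{|v|=n}P(v)\,e(v)^2.$$

By proposition 3.4, some word $v$ of length $n$ has $d(v)>0$. By proposition 3.3 it has $e(v)>0$. This proves the first assertion.

Now let $G$ be aperiodic, and put $D_n=\sum_{|v|=n}P(v)d(v)^2$. Relative entropy is at most the $\chi^2$ divergence. By (2) and (3), each relative entropy in (4) is therefore at most $q\,d(v)^2/\delta$. Together with item 3 of proposition 3.3, this yields

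$$2\delta^{N-1}C^{-2}D_n\le h_n-h\le(q/\delta)\,D_n. \tag{5}$$

Proposition 3.4 and (3) give $D_{n+1}\ge\delta\eta^2D_n$, and the second assertion follows. □

A reconstruction that lengthens the past until the predicted probabilities stop changing can thus pause for at most $N-2$ steps. This many can occur.

**Example 3.6** Take $\Sigma=\{0,1\}$ and phases $0,\dots,N-1$. The symbol 1 leads to phase 0, and the symbol 0 leads from $j$ to $\min(j+1,N-1)$. The symbol 1 has probability $1/3$ in the phases $j\le N-3$, is impossible in phase $N-2$, and has probability $1/2$ in phase $N-1$.

Phase $j$ is fixed by $10^j$. For $j\le N-2$ it is the only phase that forbids $0^{N-2-j}1$. So this is an aperiodic phase generator.

The stationary probabilities are $\pi_j=\frac13(\frac23)^j$ for $j\le N-2$, and $\pi_{N-1}=2\pi_{N-2}$. By stationarity, $0^j1$ has the same probability as $10^j$, namely $\frac13(\frac23)^j$ for $j\le N-2$. The $N-2$ symbols after a 1 are all emitted from phases $j\le N-3$. Hence any $N-1$ consecutive symbols of $X$ are independent. The same holds for $Y$, so $h_0=h_{N-2}$.

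The next example shows that two transitions from every phase are enough to change the picture completely.

**Example 3.7** Take $\Sigma=\{1,2,3\}$ and two phases. The symbol 1 exchanges the phases, with probability $1/3$. The symbol 2 labels a loop at the first phase and the symbol 3 a loop at the second, each with probability $2/3$. This is an aperiodic phase generator. The word $21^n2$ occurs exactly when $n$ is even, so $X$ has no finite Markov order. Let

$$K=\frac1{72}\begin{pmatrix}44&14&14\\22&49&1\\22&1&49\end{pmatrix},\qquad\text{so that}\qquad B_b=\frac13\begin{pmatrix}2K(2,b)&K(1,b)\\K(1,b)&2K(3,b)\end{pmatrix}.$$

$K$ is invertible, and every column satisfies $K(1,b)^2=4K(2,b)K(3,b)$. Thus every $B_b$ has rank one, and $Y$ is a first-order Markov chain. Here a deterministic generator with three states absorbs the noise exactly.

## 4 Deterministic models of the noisy process

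Infinite Markov order does not exclude a finite deterministic generator, as the source in example 3.7 shows. A generator may retain a parity for arbitrarily long. I now treat all such models.

**Definition 4.1** A *predictor* assigns to every word $z$ a distribution $r(\cdot|z)$ on $\Sigma$. It has *$M$ states* if $r(\cdot|z)$ depends only on the state reached on input $z$ by a fixed deterministic automaton with $M$ states. Let $R(z_1\dots z_i)=\prod_jr(z_j|z_1\dots z_{j-1})$. The *excess* of the predictor is

$$\liminf_{i\to\infty}\ \frac1i\sum_{|z|=i}P(z)\log\frac{P(z)}{R(z)}.$$

**Remark** The excess is the average logarithmic loss minus $h$. Suppose that an automaton is run on $Y$, and that its state and transition probabilities are set to their long-run expected frequencies. Then the entropy formula of [8, proposition 4.9] computes this loss. So the excess is the amount by which that formula overestimates $h$.

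The first step turns a local prediction error into an excess.

**Proposition 4.2** Let $n\ge0$ and $\gamma>0$. Suppose that for every word $z$ there are a word $v$ of length $n$ and a symbol $c$ with $|P(c|zv)-r(c|zv)|\ge\gamma$. Put $\tau=\delta^n\gamma$. Then

$$\sum_{|z|=i}\sqrt{P(z)R(z)}\le\exp\Big(-\frac{\tau^2}2\Big\lfloor\frac i{n+1}\Big\rfloor\Big), \tag{6}$$

and the excess is at least $\tau^2/(n+1)$.

**Proof** Given $z$, compare the laws of the next $n+1$ symbols under $P$ and under the predictor. Let $\phi$ be the indicator of $vc$, minus $r(c|zv)$ times the indicator that the block begins with $v$. Its values lie in an interval of length 1. Its mean under the predictor is 0. By (3), its mean under $P$ has absolute value at least $\tau$.

The two laws therefore have total variation distance at least $\tau$. Their Hellinger affinity, the sum of the square roots of the products of their probabilities, is then at most $\sqrt{1-\tau^2}\le e^{-\tau^2/2}$. Summing over one block at a time gives (6). By Jensen's inequality, $\sum P\log(P/R)\ge-2\log\sum\sqrt{PR}$, which gives the bound on the excess. □

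The second step splits a past into two extensions with separated predictions, one of which can be split again.

**Proposition 4.3** Let $G$ be aperiodic with a forced phase. There are constants $L$ and $\zeta>0$ with the following property. For every $v$ there are words $w,w'$ of length $L$ and a symbol $c$ such that

$$d(wv)\ge\eta^Ld(v),\qquad\operatorname{dist}\big(J_{wv}(c),J_{w'v}(c)\big)\ge\zeta\,d(v).$$

**Proof** Choose a multiple $L\ge N-1$ of $m$ with $(1-\kappa^2)^{L/m}\le1/(6C)$. Put $\ell=d(v)/C$. By proposition 3.3, $e(v)\ge\ell$, and all intervals $J_{zv}(c)$ with $|z|=L$ have length at most $\ell/6$. Obtain $w$ by applying proposition 3.4 $L$ times.

Take $c$ attaining the maximum in $e(v)$. The two probabilities compared there are both averages of numbers $P(c|zv)$ with $|z|=L$. So two of the latter differ by at least $\ell$. One of the two, say $P(c|w'v)$, lies at distance at least $5\ell/12$ from $J_{wv}(c)$. By (2), the interval $J_{w'v}(c)$ lies at distance at least $5\ell/12-\ell/6=\ell/4$. Put $\zeta=1/(4C)$. □

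**Proposition 4.4** Let $G$ be an aperiodic probabilistic phase generator with at least two phases, one of them forced. Let $K$ be any channel. There is $\alpha>0$ such that, for every $M\ge1$, every predictor with $M$ states has excess at least $\alpha^M$. Moreover, no finite deterministic probabilistic generator produces $Y$.

**Proof** Put $u_0=\emptyset$. Apply proposition 4.3 to $u_j$, and put $u_{j+1}=wu_j$ and $v_j=w'u_j$. Then $d(u_j)\ge\eta^{jL}d(\emptyset)$.

For $j<j'\le M$, the word $v_{j'}$ ends in $u_{j+1}$. By (2), there is a symbol $c$ for which $J_{v_j}(c)$ and $J_{v_{j'}}(c)$ have distance at least

$$2\gamma:=\zeta\,\eta^{ML}d(\emptyset)>0.$$

Extend $v_0,\dots,v_M$ arbitrarily to the left, to the common length $n=(M+1)L$. By (2), the separation persists.

Take a predictor with $M$ states and any word $z$. Two of the $M+1$ words $zv_j$ lead to the same state, and so receive the same prediction. For some symbol, the true probabilities after these two words differ by at least $2\gamma$. One of the two predictions is therefore wrong by at least $\gamma$. By proposition 4.2, the excess is at least $(\delta^n\gamma)^2/(n+1)$. For a suitable $\alpha>0$, this is at least $\alpha^M$ for all $M\ge1$.

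Suppose that a finite deterministic generator produces $Y$. Choose a state of positive initial probability $a$. Starting there defines a predictor with finitely many states, where missing transitions get probability 0 and arbitrary targets. Its word probabilities satisfy $P\ge aR$. The left side of (6) is then at least $\sqrt a$ for all $i$, a contradiction. □

Aperiodicity is needed here. The noisy version of the alternating sequence $0101\dots$ is produced by two states that are exchanged by either symbol.

The exponential form of the bound cannot be improved under the stated hypotheses.

**Example 4.5** Let $X$ be the Markov chain on $\{1,2,3\}$ with transition matrix $Q$, observed through $K$:

$$Q=\begin{pmatrix}0&1&0\\ \frac13&\frac13&\frac13\\ \frac12&0&\frac12\end{pmatrix},\qquad K=\frac16\begin{pmatrix}4&1&1\\1&4&1\\2&2&2\end{pmatrix}.$$

The rows $Q_1,Q_2,Q_3$ have different supports. So the last symbol is the phase of an aperiodic phase generator, and phase 1 is forced. The matrix $K$ is invertible.

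Since $Q_2=\frac13Q_1+\frac23Q_3$, the observer's distribution for the next source symbol always has the form $(1-a)Q_1+aQ_3$. After observing $b$, the new weights of $Q_1$ and $Q_3$ are proportional to

$$\tfrac a2K(1,b)+\tfrac{1-a}3K(2,b)\qquad\text{and}\qquad\tfrac a2K(3,b)+\tfrac{2(1-a)}3K(2,b).$$

For $b=2,3$ the second weight is twice the first, so $a$ is reset to $2/3$. After a reset, the correct prediction depends only on the number of 1's seen since.

Let a predictor count these 1's up to $M-1$, starting with a full counter. It predicts exactly when the counter is not full, and uniformly otherwise. After the first $M-1$ steps, the counter is full with probability at most $(2/3)^{M-1}$. The excess is thus at most $(2/3)^{M-1}\log3$.

## 5 A power law on two symbols

In example 4.5 the remote past matters only along a run of 1's. I now show that this cannot happen for a source of finite type on two symbols. The pasts that matter must keep branching. This gives a much stronger bound for Rissanen's context tree models [12], which adapt the length of the inspected past to what has been seen.

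**Definition 5.1** $G$ is of *finite type* if, for some $k$, every word of length $k$ that labels a path fixes a phase. A *context tree* is a finite set of words, called contexts, such that none is a suffix of another and every sufficiently long word ends in one. A *context tree predictor* gives the same prediction after all words that end in the same context.

The predictor in example 4.5 is of this kind, with $2M-1$ contexts, and its source is of finite type. So the restriction to two symbols below is essential.

**Proposition 5.2** Let $G$ be an aperiodic probabilistic phase generator of finite type on two symbols, with at least two phases. Let $K$ be any channel. Let $E(M)$ be the infimum of the excess over context tree predictors with at most $M$ contexts. There are positive constants with

$$c_1M^{-\beta_1}\le E(M)\le c_2M^{-\beta_2}\qquad\text{for all } M\ge1.$$

**Proof** The upper bound is the familiar one. Use all words of length $n=\lfloor\log_2M\rfloor$ as contexts, with the predictions $P(\cdot|v)$. The excess is $h_n-h$. It decays exponentially in $n$, by (5) and item 2 of proposition 3.3. The lower bound takes three steps. Write $\Sigma=\{0,1\}$.

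*Step 1: A linear relation among the extensions of a past.* Define the antisymmetric matrix

$$\sigma_v=y_{v1}y_v^{\mathsf T}-y_vy_{v1}^{\mathsf T}.$$

Then $\sigma_{bv}=B_b\sigma_vB_b^{\mathsf T}$. Put $\lambda_0=K(0,1)K(1,1)$ and $\lambda_1=-K(0,0)K(1,0)$. Both are nonzero, and $\sum_b\lambda_bK(0,b)K(1,b)=0$. When $B_b$ is expanded in the following sum, the terms containing both $A_0$ and $A_1$ therefore cancel:

$$\sum_b\lambda_bB_b\sigma B_b^{\mathsf T}=\sum_x\lambda'_xA_x\sigma A_x^{\mathsf T},\qquad\lambda'_x=\sum_b\lambda_bK(x,b)^2.$$

Apply this operator $k$ times, with $k$ as in definition 5.1. For $|u|=k$, the matrix $A_u$ has at most one nonzero column. Since an antisymmetric $\sigma$ has zero diagonal, $A_u\sigma A_u^{\mathsf T}=0$. Writing $\lambda_w$ for the product of the $\lambda_b$ along $w$, we obtain

$$\sum_{|w|=k}\lambda_w\,\sigma_{wv}=0\qquad\text{for every } v. \tag{7}$$

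*Step 2: Branching.* The entries of $\sigma_v$ are $(g_v(s,1)-g_v(t,1))\,y_v(s)y_v(t)$. On two symbols, $J_v(0)$ and $J_v(1)$ have equal length. Hence

$$\kappa^2\|y_v\|^2d(v)\le\|\sigma_v\|\le\|y_v\|^2d(v). \tag{8}$$

$G$ has a forced phase, so proposition 3.4 gives $w$ of length $k$ with $d(wv)\ge\eta^kd(v)$. Its term in (7) must be cancelled by the others. So some $w'\ne w$ of length $k$ satisfies

$$\|\sigma_{w'v}\|\ge c_0\|\sigma_{wv}\|,\qquad c_0=\Big(\frac{\min_b|\lambda_b|}{2\max_b|\lambda_b|}\Big)^k.$$

By (1), $\|y_{wv}\|\ge\delta^k\|y_{w'v}\|$. Now (8) shows that both $d(wv)$ and $d(w'v)$ are at least $\xi\,d(v)$, where $\xi=c_0\kappa^2\delta^{2k}\eta^k$.

By induction, there are $2^j$ distinct words $v$ of length $jk$ with $d(v)\ge\xi^jd(\emptyset)$.

*Step 3: Counting contexts.* Given a tree with at most $M$ contexts, put $j=\lfloor\log_2M\rfloor+1$. A word that ends in no context is a suffix of some context. Distinct words of equal length cannot be suffixes of the same context. Since $2^j>M$, one of the words $v$ from step 2 ends in a context.

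The prediction is therefore the same after all words ending in $v$. Proposition 4.3 supplies two extensions of $v$ whose true predictions are $\zeta d(v)$ apart, whatever precedes them. So proposition 4.2 applies, with $n=L+jk$ and $\gamma=\zeta\xi^jd(\emptyset)/2$. The excess is at least

$$\frac{\delta^{2(L+jk)}\,\zeta^2\,\xi^{2j}\,d(\emptyset)^2}{4(L+jk+1)}\ \ge\ c_1M^{-\beta_1}$$

for suitable positive constants. □

## 6 Conclusion

For an aperiodic phase generator with at least two phases and a forced transition, noise from a positive, invertible memoryless channel is different in kind from a rare regularity. No finite deterministic generator absorbs it, and the entropy formula overestimates by a positive amount for every fitted generator. The reason is a property of the graph, so it holds for all transition probabilities and all such channels. It applies to every aperiodic binary phase generator with at least two phases. On three symbols there is a generator without forced transitions for which the conclusion fails.

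Two questions remain open on two symbols. I have proved the power law only for context trees, and only for sources of finite type. For arbitrary deterministic models, and for sources that are not of finite type, the bound established here is the exponential one of proposition 4.4.
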